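# An approximation dichotomy for the transportation problem with χ-bounded conflict graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the transportation problem with conflicts, every supply node and every demand node has a conflict graph and may trade only with an independent set of partners. We study the maximization version, max-TPC, in which each supply node has its own conflict graph from a hereditary class $\mathcal G$, and each demand node has its own from a hereditary class $\mathcal H$. Call a class *tame* if there is an $r$ such that, for every $q$, its members of fractional chromatic number at most $q$ can be fractionally covered by $r$ induced subgraphs whose degeneracy is bounded in terms of $q$. We prove that if neither class is tame, then max-TPC is NP-hard to approximate within any constant. For χ-bounded classes on which maximum weight independent set has a constant-factor approximation, this is the only obstruction: one tame class suffices for a randomized constant-factor algorithm, with arbitrary supplies, demands, capacities and weights. In particular, this classifies all pairs of hereditary classes of perfect graphs. The proof also shows that a hereditary χ-bounded class has contention resolution schemes of constant balance if and only if it is tame.

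**Keywords** Transportation problem · Conflict graph · Approximation · Dichotomy · Contention resolution

## 1 Introduction

The classical transportation problem places no restriction on which suppliers may serve a location together. Applications often do. Some patients cannot share a hospital room (Vancroonenburg et al. 2014), and some containers cannot share a row of a storage yard (Cao 1992). In the advertising model of Chen et al. (2016), both sides have such restrictions: customers avoid offers from similar companies, and companies avoid customers who live close together.

Ficker et al. (2021) unified these models as the transportation problem with conflicts (TPC), and asked how its complexity and approximability depend on the class of the conflict graphs. They observed that the maximization version is at least as hard as independent set. For conflicts on one side, they obtained approximation algorithms from independent set algorithms. For conflicts on both sides, their guarantees deteriorate with the number of colours of a conflict graph. This leaves open which classes allow a constant factor, even among interval graphs or cographs.

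We answer this question for all hereditary χ-bounded classes on which weighted independent set can be approximated within a constant. The answer is a single combinatorial property. The same property determines which of these classes admit contention resolution, so this rounding method gives a constant factor whenever doing so is not NP-hard.

The rest of this section contains definitions and related work. Section 2 previews the results. Section 3 proves hardness, Sect. 4 gives the algorithm and treats specific classes, and Sect. 5 concludes.

### 1.1 Problem statement

An instance consists of a complete bipartite graph between supply nodes and demand nodes, together with:

- for each node $v$, a supply or demand $b_v\in\mathbb N$ and a set of forbidden pairs of edges at $v$;
- for each edge $e$, a capacity $c_e\in\mathbb N$ and a weight $w_e\in\mathbb N$.

Numbers are encoded in binary and may be zero. A solution is an integral flow $0\le f\le c$ that sends at most $b_v$ through each node $v$ and does not use both edges of any forbidden pair. In max-TPC we maximize $\sum_e w_ef_e$.

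We may assume that $c_e\le b_v$ for both ends $v$ of $e$, and we discard edges with zero capacity or zero weight. The *conflict graph* of a node has the remaining edges at that node as vertices, and the forbidden pairs as edges. In max-TPC$(\mathcal G,\mathcal H)$, the conflict graphs of the supply nodes belong to $\mathcal G$ and those of the demand nodes to $\mathcal H$. Different nodes may have different conflict graphs.

Ficker et al. keep the discarded edges as vertices of the conflict graph. Our algorithm applies unchanged under that convention. So does our hardness result if, for example, each class is closed under adding isolated vertices or under adding universal vertices.

### 1.2 Terminology and notation

A class is *hereditary* if it is closed under induced subgraphs. MWIS is the maximum weight independent set problem. A $\beta$-approximation runs in polynomial time and achieves at least $\beta$ times the optimum, in expectation if it is said to be randomized. We write $K_{s\times t}$ for the complete multipartite graph with $s$ parts of size $t$. Logarithms have base 2.

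Let $G$ be a graph with vertex set $V$ and weights $w\ge0$, and let $y\in[0,1]^V$. A set $A\subseteq V$ is *$(y,D)$-sparse* if it can be ordered so that, for each of its vertices, the earlier neighbours in $A$ have total $y$-value at most $D$. For $y\equiv1$, such a set is called *$D$-degenerate*. Let $\alpha_d(G,w)$ be the largest weight of a $d$-degenerate set, and put
$$\rho_d(G)=\max_{w\ne0}\frac{w(V)}{\alpha_d(G,w)}.$$
By LP duality, $\rho_d(G)$ is the fractional number of $d$-degenerate sets needed to cover $V$. In particular, $\rho_0$ is the fractional chromatic number $\chi_f$.

A class is *$\chi_f$-bounded* if $\chi_f$ is bounded on it by a function of the clique number. Every χ-bounded class has this property.

Let $R(y)$ contain each vertex $v$ independently with probability $y_v$. To *thin* a set at rate $p$ is to keep each element independently with probability $p$. Write $\alpha(R)$ for the largest weight of an independent subset of $R$, and $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors of independent sets. The *correlation gap* $\kappa(\mathcal G)$ is the largest $\kappa$ such that
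$$\mathbb E\,\alpha(R(x))\ge\kappa\, w\cdot x\qquad\text{for all }G\in\mathcal G,\ x\in\mathrm{STAB}(G),\ w\ge0 .$$

### 1.3 Related literature

#### 1.3.1 Special cases

**Two-sided conflicts:** Chen et al. (2016) consider unit capacities and one common conflict graph per side. Their greedy analysis yields a ratio of $1/(2+2\Delta)$ for conflict graphs of maximum degree $\Delta$. Ficker et al. (2021) assume unit supplies or unit capacities, and a common $q$-coloured conflict graph on one side. They lose a factor $q$ relative to the one-sided case. Neither guarantee is constant on classes with large cliques.

**One-sided conflicts:** The algorithms of Ficker et al. use the separable assignment problem of Fleischer et al. (2011). The minimization version has no constant-factor approximation even in very restricted cases, unless P = NP (Goossens and Spieksma 2009).

#### 1.3.2 Other related problems

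**Contention resolution:** The correlation gap was introduced by Agrawal et al. (2012). Chekuri et al. (2014) showed that it equals the best balance of a contention resolution scheme, and we use the two notions interchangeably. Chekuri and Quanrud (2023) give such schemes for inductively $k$-independent and $k$-perfectly orientable graphs. We know of no earlier characterization of the χ-bounded classes that have them. In our algorithm one side makes random offers and the other side selects among them. This idea is known; see Feige and Vondrák (2010) and, for knapsack constraints on both sides, Goemans and Pan (2026).

**Containers:** Lemma 1 is a weighted variant of the container method of Kleitman and Winston (1982). Online containers and random fingerprints appear in Saxton and Thomason (2016a, b). Blais and Seth (2023) use containers to bound independent sets in random samples, as we do in Lemma 3.

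## 2 A preview

Two-sided conflicts can be hard even when MWIS is easy. A node with a complete multipartite conflict graph must choose one part, which we may view as a label. An edge can be used only if both ends choose the right label. Thus max-TPC can express constraint satisfaction over large alphabets.

Excluding large complete multipartite graphs does not remove this difficulty (Corollary 2). It is enough that a graph has many parts and that every set much heavier than one part contains a dense subgraph. The following definition excludes such graphs.

**Definition 1** A hereditary class $\mathcal G$ is *tame* if there is an $r$ with the following property: for every $q$ there is a $d$ such that each $G\in\mathcal G$ with $\chi_f(G)\le q$ has $\rho_d(G)\le r$. Otherwise $\mathcal G$ is *wild*.

Classes of bounded chromatic number are tame. So are chordal graphs, including interval graphs and split graphs, with $r=1$. On the other hand, a $d$-degenerate set in $K_{q\times n}$ has more than $d$ vertices in at most one part, so $\rho_d(K_{q\times n})\ge qn/(n+qd)$. Consequently,
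$$\text{every tame class excludes }K_{t\times t}\text{ for some }t\ge2.\tag{1}$$
In particular, the classes of cographs, permutation graphs and perfect graphs are wild.

**Theorem 1** *Let $\mathcal G$ and $\mathcal H$ be hereditary $\chi_f$-bounded classes on which MWIS has a constant-factor approximation.*

1. *If at least one class is tame, then max-TPC$(\mathcal G,\mathcal H)$ has a randomized constant-factor approximation.*
2. *If both classes are wild, then max-TPC$(\mathcal G,\mathcal H)$ is NP-hard to approximate within any constant.*

An assumption on MWIS is unavoidable, since an instance with a single node on one side already expresses MWIS. Theorem 1 follows from three results.

1. Two wild classes give hardness, with no further assumption (Theorem 2).
2. Approximations for MWIS on both sides and a positive correlation gap on one side give an algorithm (Theorem 3).
3. A hereditary $\chi_f$-bounded class is tame if and only if its correlation gap is positive (Theorem 4).

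For example, perfect graphs on one side and interval graphs on the other admit a constant factor, whereas cographs on both sides are hard. Section 4.3 makes the criterion explicit for perfect graphs, for cographs, and for classes with one forbidden induced subgraph.

## 3 Proof of the hardness result

### 3.1 Containers for weighted independent sets

The first lemma shows that a small random part of an independent set determines a nearly sparse set containing most of it. Order the vertices of $G$ by non-increasing weight. Fix $y\in[0,1]^V$ and $D>0$, and put $\mu(A)=\sum_{v\in A}w_vy_v$.

**Lemma 1** *Every $T\subseteq V$ can be assigned a container $K(T)\subseteq V$ such that:*

*(a) whether $v\in K(T)$ depends only on the elements of $T$ that precede $v$;*

*(b) $K(T)$ has a $(y,2D)$-sparse subset $A$ with $\mu(A)\ge\mu(K(T))/2$;*

*(c) if $T$ arises by thinning an independent set $J$ at rate $\tau>0$, then $\mathbb E\,w(J\setminus K(T))\le\mu(V)/(\tau D)$.*

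*Proof* Say that $u$ is *free at $v$* if no neighbour of $u$ in $T$ precedes $v$. Let $F_v$ be the set of later neighbours of $v$ that are free at $v$. Put $v$ in $K=K(T)$ if $v$ is free at $v$ and $\mu(F_v)\le Dw_v$. Then (a) holds.

If $v\in K$, all its later neighbours in $K$ belong to $F_v$. Writing $N^-(u)$ for the earlier neighbours of $u$, we obtain
$$\sum_{u\in K}w_uy_u\;y(N^-(u)\cap K)\le\sum_{v\in K}y_v\,\mu(F_v)\le D\mu(K).$$
So the vertices $u\in K$ with $y(N^-(u)\cap K)>2D$ carry at most half of $\mu(K)$. Deleting them proves (b).

In (c), each $v\in J$ is free at $v$. Hence $w(J\setminus K)\le\sum_{v\in J}\mu(F_v)/D$. A vertex $u$ is free at its $i$-th neighbour in $J$ with probability $(1-\tau)^{i-1}$. Thus $u$ lies in at most $1/\tau$ of the sets $F_v$, $v\in J$, in expectation. □

### 3.2 When a class is wild

A wild class contains a substitute for a complete multipartite graph, which we call a *gadget*.

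**Lemma 2** *Let $\mathcal G$ be wild, let $q\ge1$ be an integer, and let $g:\mathbb N\to\mathbb N$ be any function. There are an integer $d$, a graph $G\in\mathcal G$ partitioned into $d$-degenerate sets $V_1,\dots,V_q$, and weights $w_a=2^{-\ell(a)}$ with integers $\ell(a)\ge0$, such that*
$$w(V_1)=\dots=w(V_q)=1\qquad\text{and}\qquad\alpha_{g(d)}(G,w)\le8 .$$

*Proof* We may assume $g(d)\ge d$. By wildness there is a $Q$ such that, for every $d$, some member of $\mathcal G$ has $\chi_f\le Q$ and $\rho_d>2q$. Put $d_0=0$ and $d_{j+1}=g(d_j)$, and choose $n$ with $2^n\ge Q$. Take $G\in\mathcal G$ with $\rho_{d_0}(G)\le Q$ and $\rho_{d_n}(G)>2q$. Some $j<n$ then satisfies $\rho_{d_j}(G)\le2\rho_{d_{j+1}}(G)$. Put $d=d_j$ and $\rho=\rho_{g(d)}(G)>2q$.

Choose $w$ with $w(V)=\rho$ and $\alpha_{g(d)}(G,w)=1$. Since $\rho_d(G)\le2\rho$, every set of weight at least $\rho/2$ contains a $d$-degenerate set with weight in $[1/4,1]$. As $\rho>2q$, we can remove $q$ disjoint such sets one after another. Delete all other vertices and all vertices of weight zero.

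Rescale each of the $q$ sets to weight 1, and round every vertex weight up to a power of two. Weights grow by a factor of at most 8. Within each set, the partial sums of the weights in non-increasing order reach exactly 1. Delete the vertices after that point. □

### 3.3 When both classes are wild

We reduce from Label Cover.

**Given:** A bipartite graph with sides $U$ and $U'$, maximum degree at most $\Delta$ and no isolated vertices. Each of its $m$ edges $(u,v)\in U\times U'$, called a constraint, carries a map $\pi_{uv}:[q]\to[q]$. A labelling of the vertices from $[q]$ satisfies $(u,v)$ if $\pi_{uv}$ maps the label of $v$ to the label of $u$.

**Question:** Does some labelling satisfy all constraints (YES), or does every labelling satisfy at most $\varepsilon^2m$ of them (NO)?

For every $\varepsilon>0$ there are constants $q$ and $\Delta$ for which distinguishing these cases is NP-hard (Arora et al. 1998; Raz 1998; see Feige 1998 for bounded degree).

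**Theorem 2** *If $\mathcal G$ and $\mathcal H$ are wild hereditary classes, then max-TPC$(\mathcal G,\mathcal H)$ is NP-hard to approximate within any constant. This holds with unit capacities, and with weights and conflict graphs whose sizes are bounded in terms of the constant and the classes.*

We replace each vertex by many copies of a gadget and join the copies sparsely at random, in the spirit of Trevisan (2001). The difficulty is that the weights of a gadget may reveal its parts, which would let nodes coordinate without solving Label Cover. We prevent this by spreading each supply gadget over many more weight scales than the demand gadget has.

*Proof* Fix a small rational $\varepsilon>0$, take the corresponding $q$ and $\Delta$, and put $\eta=\varepsilon/q$.

**Parameters.** Let $h(\tau)=\tau\log\frac1\tau+\log\frac1{1-\tau}$, which tends to 0 with $\tau$. For integers $B\ge1$ and $d\ge0$, choose in turn $P$, a rational $\tau\in(0,1)$, and $D$ with
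$$P=\Big\lceil\frac{2q\Delta(d+1)}{\eta}\Big\rceil,\qquad qP2^Bh(\tau)\le\eta,\qquad D=\Big\lceil\frac{2qP2^B}{\tau\eta}\Big\rceil.\tag{2}$$
For fixed $B$, this defines a function $g(d)=2D$ to which Lemma 2 applies.

First apply the lemma to $\mathcal H$ with $B=1$. This gives the demand gadget $H$. Let $\ell^*$ be its largest value of $\ell$. Then apply the lemma to $\mathcal G$ with $B=B_0:=\lceil(\ell^*+1)/\eta\rceil$. This gives the supply gadget $G$. Below, the symbols $B,d,P,\tau,D,V_\sigma,w,\ell$ refer to the side under discussion. Orient the edges inside each part $V_\sigma$ so that out-degrees are at most $d$.

Let $\ell_{\max}$ be the largest value of $\ell$ in either gadget, and put $L=B_0+\ell_{\max}$. A *shift* is an integer $i$ with $1-\ell_{\max}\le i\le L+B_0-1$. There are fewer than $2L$ shifts. Let $N$ be a multiple of $2^L$ with $N\ge|V(G)||V(H)|/\eta$. All these objects are independent of the Label Cover instance. Finally, put $W=mLN$.

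**Construction.**

- *Nodes.* For each Label Cover vertex and each shift $i$, create $PN2^i$ nodes. They are supply nodes for vertices in $U$ and demand nodes for vertices in $U'$.
- *Slots.* A node $\nu$ with shift $i$ has a slot $(\nu,a)$ for every vertex $a$ of its gadget. The slot has *level* $i+\ell(a)$, and it has *label* $\sigma$ if $a\in V_\sigma$. A Label Cover vertex thus owns at most $PN2^j$ slots of a given label and level $j$, with equality for $1\le j\le L+B_0-1$.
- *Links.* For each constraint $(u,v)$, label $\sigma$ and $k\in[L]$, create a *batch* $\Gamma=(u,v,\sigma,k)$ of $N2^k$ links, each of weight $2^{-k}$. The demand end of a link is a uniformly random slot of $v$ with label $\sigma$ and level $k$. For the supply end, choose a level uniformly from $\{k,\dots,k+B_0-1\}$, and then a uniformly random slot of $u$ with that level and label $\pi_{uv}(\sigma)$. All choices are independent.
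- *Edges.* A link is *bad* if another link joins the same two nodes. It is also bad if, for one of its slots $(\nu,a)$, another link uses $(\nu,a)$ or uses $(\nu,a')$ for an out-neighbour $a'$ of $a$. Each link that is not bad becomes an edge of the same weight. All other edges have weight zero, and all capacities are 1.
- *Conflicts.* Two edges at a node conflict if their slots are adjacent in the gadget. The supply or demand of a node is its number of positive-weight edges.

Every conflict graph is an induced subgraph of $G$ or $H$, as required. Multiplying the weights by $2^L$ makes them integral; we work with the unscaled weights.

**Fixing the random choices.** A batch with parameter $k\le j$ puts at most $2^{k-j}/P$ links on a given slot of level $j$ in expectation, and a batch with $k>j$ puts none. The expected number of links on a slot is therefore at most $2q\Delta/P\le\eta/(d+1)$. Also, a link hits a given demand node with probability at most $|V(H)|/N$. So each link is bad with probability at most
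$$2\eta+|V(G)||V(H)|/N\le3\eta .$$

For a set $T$ of slots, apply Lemma 1 at each node to the whole gadget, with $y\equiv1$. Let $K(T)$ be the resulting set of slots. By Lemmas 1(b) and 2, the container of each node has gadget weight at most 16.

For a batch $\Gamma=(u,v,\sigma,k)$, let $S_\Gamma$ consist of the slots of $u$ and $v$ of level less than $k+B$, each side using its own $B$. Each side contributes at most $qPN2^{k+B}$ slots to $S_\Gamma$. Let $X_\Gamma(T)$ count the links of $\Gamma$, bad or not, with both slots in $K(T)$. By Lemma 1(a), it depends on $T$ only through $T\cap S_\Gamma$. For fixed $T$ it is binomial with $N2^k$ trials. Call its success probability $\theta_\Gamma(T)$.

Let $p_\Gamma(T)$ be the probability of obtaining $T\cap S_\Gamma$ when each slot of $S_\Gamma$ is selected independently with the probability $\tau$ of its side. Define
$$Z_\Gamma=\sum_{T\subseteq S_\Gamma}p_\Gamma(T)\,\frac{2^{X_\Gamma(T)}}{(1+\theta_\Gamma(T))^{N2^k}} .$$
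Then $\mathbb EZ_\Gamma=1$. Each summand is at most $Z_\Gamma$, and we have $\log(1+\theta)\le2\theta$ and $\log Z_\Gamma\le Z_\Gamma$. Hence, for every outcome and every $T$,
$$X_\Gamma(T)\le2N2^k\theta_\Gamma(T)+\log\frac1{p_\Gamma(T)}+Z_\Gamma.\tag{3}$$

Let $\Phi$ be the total weight of the bad links plus $\sum_\Gamma2^{-k}Z_\Gamma$. There are $qmL$ batches, each of weight $N$, so
$$\mathbb E\Phi\le3\eta qW+qm\le4\varepsilon W.$$
The contribution to $\Phi$ of one link or one batch is a rational function value determined by a bounded number of choices, each with bounded range. The method of conditional expectations therefore finds an outcome with $\Phi\le4\varepsilon W$ in deterministic polynomial time. This outcome defines our instance.

**YES-instances.** Take a labelling that satisfies all constraints. For each constraint $(u,v)$, use all edges of the batches $(u,v,\sigma,k)$ in which $\sigma$ is the label of $v$. At each node, the slots used lie in one part of the gadget. No two are adjacent, because bad links were removed. This solution has value at least $W-\Phi\ge(1-4\varepsilon)W$.

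**NO-instances.** We first show that every set $T$ of slots satisfies
$$\sum_\Gamma\theta_\Gamma(T)\le257\,\varepsilon mL.\tag{4}$$
For a Label Cover vertex $u$ on either side, let $f_u(i,a)$ be the fraction of its nodes $\nu$ with shift $i$ for which $(\nu,a)\in K(T)$. Put $f_u(i,a)=0$ if $i$ is not a shift. Then $\sum_aw_af_u(i,a)\le16$. For $u\in U$, $v\in U'$ and $i\in\mathbb Z$, define
$$\varphi_{u,\sigma}(i)=\frac1{B_0}\sum_{j=i}^{i+B_0-1}\sum_{a\in V_\sigma}w_af_u(j-\ell(a),a),\qquad\psi_{v,\sigma}(i)=\sum_{a\in V_\sigma}w_af_v(i,a).$$
These numbers lie in $[0,1]$, and
$$|\varphi_{u,\sigma}(i+1)-\varphi_{u,\sigma}(i)|\le\frac1{B_0},\qquad\sum_{i\in\mathbb Z}\sum_\sigma\varphi_{u,\sigma}(i)\le32L,\qquad\sum_\sigma\psi_{v,\sigma}(i)\le16.\tag{5}$$
The two ends of a link are independent, so
$$\theta_{(u,v,\sigma,k)}(T)=\varphi_{u,\pi_{uv}(\sigma)}(k)\sum_{a\in V_\sigma}w_af_v(k-\ell(a),a).$$
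In the term for $a$, replace the argument $k$ of $\varphi$ by $k-\ell(a)$. By (5), this changes $\varphi$ by at most $\ell^*/B_0\le\eta$. Summing over all batches gives
$$\sum_\Gamma\theta_\Gamma(T)\le\varepsilon mL+\sum_{\text{shifts }i}\ \sum_{(u,v)}\ \sum_\sigma\varphi_{u,\pi_{uv}(\sigma)}(i)\,\psi_{v,\sigma}(i).$$

Call $u$ *crowded* at $i$ if $\sum_\sigma\varphi_{u,\sigma}(i)>4/\varepsilon$. By (5), each $u$ is crowded at no more than $8\varepsilon L$ shifts, and the innermost sum is always at most 16. The terms with $u$ crowded thus contribute at most $128\varepsilon mL$.

For the other terms, fix $i$ and label the vertices independently at random. Give each uncrowded $u$ the label $\sigma$ with probability at least $\varepsilon\varphi_{u,\sigma}(i)/4$, and each $v\in U'$ the label $\sigma$ with probability at least $\psi_{v,\sigma}(i)/16$. At most $\varepsilon^2m$ constraints are satisfied, so these terms contribute at most $64\varepsilon m$ per shift. Their total is at most $128\varepsilon mL$, which proves (4).

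Now take any feasible solution. The slots it uses at a node form an independent set. Thin these sets at rate $\tau$ to obtain $T$.

An edge using a slot $(\nu,a)$ of a node with shift $i$ has weight at most $2^{B-i}w_a$. Consider the solution edges whose slot at a given Label Cover vertex lies outside $K(T)$. By Lemma 1(c) and (2), their expected weight is at most
$$\sum_{\text{shifts }i}PN2^i\cdot2^{B-i}\frac q{\tau D}\le\eta LN .$$
There are at most $2m$ such vertices, so these edges contribute at most $2\varepsilon W$ in total.

The remaining solution edges have weight at most $\sum_\Gamma2^{-k}X_\Gamma(T)$. Each slot lies in $T$ with probability at most $\tau$, so it contributes at most $h(\tau)$ to $\mathbb E\log(1/p_\Gamma(T))$. By (2), this expectation is at most $2\eta N2^k$. Combining (3) and (4), the value of the solution is at most
$$2\varepsilon W+514\varepsilon W+2\varepsilon W+\Phi\le522\,\varepsilon W.$$
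Since $\varepsilon$ is arbitrary, the theorem follows. □

## 4 Approximation for max-TPC

### 4.1 Max-TPC meets contention resolution

**Theorem 3** *Suppose MWIS has a $\beta$-approximation on the hereditary classes $\mathcal G$ and $\mathcal H$, and let $\kappa=\max\{\kappa(\mathcal G),\kappa(\mathcal H)\}$. Then max-TPC$(\mathcal G,\mathcal H)$ has a randomized $\beta^2\kappa/192$-approximation.*

*Proof* By symmetry, assume $\kappa=\kappa(\mathcal H)$. A *local flow* at $v$ is an integral flow on the edges at $v$ that respects the capacities, the bound $b_v$ and the conflicts of $v$.

**The local problem.** Given prices $a_e\ge0$, we can find a local flow worth at least $\beta/2$ times the maximum $M$. For each occurring price $\theta$, run the MWIS algorithm on the edges of price at least $\theta$, with weights $a_ec_e$. Ship as much as possible on the returned set, and keep the best result.

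To verify the ratio, take the least price $\theta\ge M/(2b_v)$. Cheaper edges contribute at most $M/2$ to the optimum, so the returned set has weight at least $\beta M/2$. Either we fill all its edges, or we ship $b_v$ units and earn at least $M/2$.

**The relaxation.** With a variable $\lambda_{v,f}\ge0$ for each local flow $f$ at $v$, and variables $z_e\ge0$, consider
$$\max\sum_ew_ez_e\quad\text{subject to}\quad z_e\le\sum_f\lambda_{v,f}f_e\ \ (v\in e),\qquad\sum_f\lambda_{v,f}\le1 .$$
Its value is at least the optimum OPT of max-TPC. The dual minimizes $\sum_vt_v$ over $a,t\ge0$, subject to $\sum_{v\in e}a_{v,e}\ge w_e$ and to $t_v\ge\sum_ea_{v,e}f_e$ for all local flows.

We use approximate separation, as in Fleischer et al. (2011). Run the ellipsoid method on the dual with the added constraint $\sum_vt_v\le Z$, using the local algorithm to look for violated constraints. If a point $(a,t)$ is accepted, then $(a,2t/\beta)$ is dual feasible, so $\mathrm{OPT}\le2Z/\beta$. Otherwise the polynomially many generated flows support a primal solution of value at least $Z$. Trying powers of $3/2$ for $Z$ yields a solution with $w\cdot z\ge\beta\,\mathrm{OPT}/3$.

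**Offers.** Each supply node $i$ independently draws a local flow $f$ with probability $\lambda_{i,f}$, and the zero flow otherwise. It scales $f$ down to $\bar f_e=f_ez_e/\mathbb Ef_e$, reading $0/0$ as 0. It then marks each edge independently with probability $\bar f_e/(2c_e)$. If the marked edges have total capacity at most $2b_i$, it offers them. Otherwise it offers nothing.

Given $f$ and that $e$ is marked, the other marked edges have expected capacity at most $b_i/2$. By Markov's inequality, $e$ is offered with a probability $x_e$ between $z_e/(4c_e)$ and $z_e/(2c_e)$.

**Selection.** Each demand node $j$ runs the local algorithm on the set $R$ of edges offered to it, with prices $w_e$. These offers come from different supply nodes, so $R$ is distributed as $R(x)$. The LP constraints imply that $x$, restricted to the edges at $j$, lies in STAB of the conflict graph of $j$. They also imply that the numbers $p_e=x_ec_e/b_j$ sum to at most 1.

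Let $Y=\alpha(R)$ for the weights $w_ec_e$, and let $\Lambda=c(R)/b_j$. Scaling down a best independent set gives a fractional local flow of value $Y/(1+\Lambda)$, and hence an integral one of at least that value.

Since $p\le x$, we may regard $R(p)$ as a subset of $R$. Pick a uniformly random element of $R(p)$, if there is one. By Jensen's inequality it equals $e$ with probability at least $p_e/2$. Thus $\mathbb EY\ge\frac12\sum_ep_ew_ec_e$, and
$$\mathbb E[Y\Lambda]=\sum_ep_e\,\mathbb E[Y\mid e\in R]\le\sum_ep_e(\mathbb EY+w_ec_e)\le3\,\mathbb EY.$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\frac Y{1+\Lambda}\ge\frac{\mathbb EY}4\ge\frac\kappa{16}\sum_{e\ni j}w_ez_e .$$

Together, the selected flows have expected value at least $\beta\kappa\,w\cdot z/32$. They satisfy all constraints, except that supplies may be exceeded by a factor of 2. Halving them gives a fractional solution with conflict-free support. Solving the ordinary transportation problem on that support gives an integral solution that is at least as good. □

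### 4.2 When a class is tame

We first relate sparse sets to independent sets in random samples. As before, put $\mu(A)=\sum_{v\in A}w_vy_v$. If $A$ is $(y,D)$-sparse and $D\ge1$, then
$$\mathbb E\,\alpha\big(R(y/(2D))\big)\ge\frac{\mu(A)}{4D}.\tag{6}$$
Indeed, keep each sampled vertex of $A$ that has no sampled earlier neighbour in $A$. A sampled vertex is kept with probability at least $1/2$. The next lemma is a converse.

**Lemma 3** *For all $G$, $w$, $y$ and $D\ge4$, there is a $(y,2D)$-sparse set $A$ with*
$$\mathbb E\,\alpha(R(y))\le4\mu(A)+3\mu(V)/\sqrt D .$$

*Proof* Put $\tau=1/\sqrt D\le1/2$. Let $J$ be a heaviest independent subset of $R=R(y)$. Thin $R$ at rate $\tau$ to obtain $T'$, and put $T=T'\cap J$. Number the vertices $1,2,\dots$ as in Lemma 1. For fixed $n$, define
$$X(S)=\sum_{v\in K(S)\cap[n]}\big(\mathbf 1[v\in R]-2y_v\big).$$
Reveal $R$ and $T'$ vertex by vertex. By Lemma 1(a), membership of $v$ in $K(T')$ is known before $v$ is revealed. Since $(1+(e-1)y_v)e^{-2y_v}\le1$, we get $\mathbb E\,e^{X(T')}\le1$.

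Given $R$ and $T$, the sets $T'$ and $T$ agree on $[n]$ with probability at least $(1-\tau)^{|R\cap[n]|}\ge e^{-2\tau|R\cap[n]|}$. In that case $X(T')=X(T)$. Therefore $\mathbb E\,e^{X(T)-2\tau|R\cap[n]|}\le1$, and Jensen's inequality gives $\mathbb EX(T)\le2\tau\,y([n])$.

Multiply by $w_n-w_{n+1}\ge0$, where $w_{|V|+1}=0$, and sum over $n$. This yields
$$\mathbb E\,w(R\cap K(T))\le2\,\mathbb E\,\mu(K(T))+2\tau\mu(V).$$
Finally, $w(J)\le w(R\cap K(T))+w(J\setminus K(T))$, so parts (b) and (c) of Lemma 1 complete the proof. □

The next lemma bounds the number of cliques in a sample. It draws independent sets from a fractional solution, as Esperet et al. (2019) do; see also Holmsen (2020) for a related clique-counting result. We use the following theorem of Erdős (1964). For all $t\ge2$ and $\gamma>0$ there is an $n_0$ such that, if $I_1,\dots,I_t$ have size $n_0$, then every subset of $I_1\times\dots\times I_t$ of density above $\gamma$ contains a product of $t$ sets of size $t$. By averaging, the same holds when all sizes are at least $n_0$.

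**Lemma 4** *For all $t\ge2$ and $B\ge1$ there is a $\lambda_0\ge B$ with the following property. Let $G$ have no induced $K_{t\times t}$, let $x\in\mathrm{STAB}(G)$ and $\lambda\ge\lambda_0$, and let $S\subseteq V$ satisfy $x(S)\le\lambda$. Then $S\cap R(Bx/\lambda)$ contains a $t$-clique with probability at most $1/2$.*

*Proof* Take $\gamma=B^{-t}/4$ and $\lambda_0=4tn_0B^t$. Draw $t$ independent sets $I_1,\dots,I_t\subseteq S$ independently, each with marginals $x$ on $S$. The tuples in $I_1\times\dots\times I_t$ that form $t$-cliques contain no product of $t$ sets of size $t$, since such a product would induce $K_{t\times t}$. Their number is therefore at most
$$\gamma\prod_j|I_j|+n_0\sum_j\prod_{i\ne j}|I_i|,$$
where the second term covers the case that some $|I_j|<n_0$. Taking expectations, the sum of $x_{v_1}\cdots x_{v_t}$ over the ordered $t$-cliques in $S$ is at most $\gamma\lambda^t+tn_0\lambda^{t-1}$. The probability in question is thus at most $B^t(\gamma+tn_0/\lambda)\le1/2$. □

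**Theorem 4** *Every hereditary class $\mathcal G$ with $\kappa(\mathcal G)>0$ is tame. Conversely, if $\mathcal G$ is tame and $\chi_f$-bounded, then $\kappa(\mathcal G)>0$.*

*Proof* Suppose $\kappa=\kappa(\mathcal G)>0$, and let $G\in\mathcal G$ have $\chi_f(G)\le q$. Then $y\equiv1/q$ lies in $\mathrm{STAB}(G)$. For any weights, Lemma 3 with $D=36/\kappa^2$ gives a $\lceil2Dq\rceil$-degenerate set of weight at least $\kappa\,w(V)/8$. So $\mathcal G$ is tame with $r=8/\kappa$.

For the converse, let the integer $r\ge1$ witness tameness, and take $t$ from (1). Let $q_0$ bound $\chi_f$ on the members of $\mathcal G$ without a $(t+1)$-clique. Put $k=64r$, and let $d\ge1$ be given by Definition 1 for $q=kq_0$. Put $D=(48r)^2$ and $B=8dD$, and take $\lambda_0$ from Lemma 4.

Fix $G\in\mathcal G$ and $x\in\mathrm{STAB}(G)$. Call $\lambda$ *good* if, for every $w$, some $(x,\lambda)$-sparse set carries at least a $1/k$ fraction of $w\cdot x$. Every $\lambda\ge|V|$ is good. We claim that if $\lambda\ge\lambda_0$ is good, then so is $\lambda/2$.

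Fix $w$. Apply goodness $k$ times, each time setting the weights of the vertices already covered to zero. This gives disjoint $(x,\lambda)$-sparse sets $A_1,\dots,A_k$ that together carry at least half of $w\cdot x$. For $v\in A_i$, let $S_v$ be its set of earlier neighbours in $A_i$, so that $x(S_v)\le\lambda$.

Put $y=Bx/\lambda$ and $R=R(y)$. Let $R'$ consist of the vertices $v\in R\cap\bigcup_iA_i$ for which $R\cap S_v$ contains no $t$-clique. Since $v\notin S_v$, Lemma 4 gives $\mathbb E\,w(R')\ge w\cdot y/4$. No set $R'\cap A_i$ contains a $(t+1)$-clique, as its last vertex would have been excluded. Hence $\chi_f(G[R'])\le kq_0$. By tameness, $R'$ has a $d$-degenerate subset of weight at least $w(R')/r$.

Now thin $R$ at rate $1/(2d)$. The result is distributed as $R(y')$ with $y'=y/(2d)$. Applying (6) to the degenerate subset, conditionally on $R$, gives
$$\mathbb E\,\alpha(R(y'))\ge\frac{w\cdot y}{16rd}=\frac{w\cdot y'}{8r}.$$
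Since $3/\sqrt D=1/(16r)$, Lemma 3 provides a $(y',2D)$-sparse set carrying at least a fraction $1/(64r)=1/k$ of $w\cdot y'$. As $y'=4Dx/\lambda$, this set is $(x,\lambda/2)$-sparse and carries the same fraction of $w\cdot x$. This proves the claim.

Starting from $2^j\lambda_0\ge|V|$ and halving repeatedly, we find that $\lambda_0$ is good. By (6),
$$\mathbb E\,\alpha(R(x))\ge\mathbb E\,\alpha\big(R(x/(2\lambda_0))\big)\ge\frac{w\cdot x}{4k\lambda_0}.$$
The constants $k$ and $\lambda_0$ depend only on $\mathcal G$. □

Theorems 2, 3 and 4 together prove Theorem 1.

### 4.3 Specific classes of conflict graphs

Perfect graphs are χ-bounded, and MWIS is polynomially solvable on them. Moreover, in a perfect graph the maximum weight of an independent set equals the least total mass of a fractional collection of cliques covering each vertex $v$ at least $w_v$ times (see Grötschel et al. 1988). So Theorem 1 applies to all hereditary classes of perfect graphs, and wildness can be described through cliques.

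**Corollary 1** *A hereditary class of perfect graphs is wild if and only if the following holds. For every $k$ there is a $q$ such that, for every $\varepsilon\in(0,1)$, some member with clique number at most $q$ has a random clique $Q$ with*
$$\mathbb E|Q|\ge k\qquad\text{and}\qquad\Pr[u,v\in Q]\le\varepsilon\Pr[v\in Q]\quad\text{for all }u\ne v .$$

*Proof* Given such a clique, put $w_v=\Pr[v\in Q]$, and let $A$ be $d$-degenerate. The clique $A\cap Q$ has at least $|A\cap Q|-1$ edges. Taking expectations gives $w(A)\le1+\varepsilon d\,w(A)$. If $\varepsilon d\le1/2$, then $\rho_d\ge k/2$, so the class is wild.

Conversely, suppose the class is wild. Given $k$, there is a $q$ such that for every $d$ some member has $\chi_f\le q$ and $\rho_d>8k$. Take such a graph and corresponding weights for $d=\lceil2D/\varepsilon\rceil$, where $D=36k^2$. Lemma 3 with $y\equiv\varepsilon$ gives $\mathbb E\,\alpha(R(y))\le\varepsilon w(V)/k$.

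For each outcome $R$, take a fractional clique cover of $G[R]$ of mass $\alpha(R)$. By shrinking cliques, let it cover each $v\in R$ exactly $w_v$ times. Average these covers over $R$. The cliques containing $v$ then have mass $\varepsilon w_v$, and those containing both $u$ and $v$ have mass at most $\varepsilon^2w_v$. Normalizing gives $Q$. □

**Corollary 2** *Max-TPC is NP-hard to approximate within any constant, even if all conflict graphs are comparability graphs without an induced $K_{2,2,2}$.*

*Proof* On $[k]\times[n]^k$, put $(i,z)<(j,z')$ if $i<j$ and $z,z'$ agree outside the coordinates $i+1,\dots,j$. This is a partial order of height $k$. For independent uniform $z,z'$, the elements
$$\big(i,(z'_1,\dots,z'_i,z_{i+1},\dots,z_k)\big),\qquad i\in[k],$$
form a random chain. It satisfies Corollary 1 with $q=k$ and $\varepsilon=1/n$.

All elements between $(i,z)$ and $(j,z')$ lie on the displayed chain, so every interval of the order is a chain. In an induced $K_{2,2,2}$, the three incomparable pairs would be linearly ordered, and the middle pair would lie in an interval. So there is no induced $K_{2,2,2}$, and Theorem 2 applies. □

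For cographs, condition (1) is also sufficient.

**Corollary 3** *A hereditary class of cographs is tame if and only if it excludes some $K_{t\times t}$.*

*Proof* Fix $t\ge2$. We show by induction on $s$ that a cograph with $\chi_f\le q$ and no induced $K_{s\times t}$ splits into $2^s-1$ sets that are $qt$-degenerate. Taking $s=t$ then proves tameness. Call a set *small* if it has no independent subset of size $t$. A small set has at most $qt$ vertices, which settles $s=1$.

For $s>1$, descend a binary cotree from its root:

- At a disjoint union, continue into both children.
- At a join with a small child, move that child into a set $X$ and continue into the other child.
- At a join with no small child, stop.
- At a leaf, move the vertex into $X$.

The pieces moved into $X$ along one root path are completely joined to each other, so their union is small. Pieces not on a common root path are non-adjacent. Ordering $X$ from the root downwards shows that it is $qt$-degenerate.

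The subgraphs at which we stop are pairwise non-adjacent, and neither of their two children contains an induced $K_{(s-1)\times t}$. By induction they are covered by $2(2^{s-1}-1)$ further sets. □

**Corollary 4** *Let $\mathcal G$ be the class of graphs with no induced copy of a fixed graph $F$. If $F$ is an induced subgraph of a star, then max-TPC$(\mathcal G,\mathcal G)$ has a randomized constant-factor approximation. Otherwise it is NP-hard to approximate within any constant.*

*Proof* A graph with no induced $K_{1,t}$ and with $\chi_f\le q$ has maximum degree below $qt$. So the class of these graphs is tame. It is χ-bounded by Ramsey's theorem, and the greedy algorithm is a $1/t$-approximation for MWIS. Theorem 1 gives the first statement.

If $F$ is not an induced subgraph of a star, then either $F$ is not complete multipartite or $F$ contains a cycle. In the first case, $\mathcal G$ is wild by (1). In the second case, $\mathcal G$ contains all graphs of girth above $|V(F)|$, and we use the deletion argument of Erdős (1959).

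Take $q$ parts of size $n$, and join vertices in different parts independently with probability $C/n$, where $C=8q+4d$. A set of $2n$ vertices spans at least $Cn$ edges in expectation. By Chernoff's bound, it spans at most $Cn/2$ edges with probability at most $e^{-Cn/8}$. There are at most $2^{qn}$ such sets, so with probability tending to 1 none is $d$-degenerate. The expected number of cycles of length at most $|V(F)|$ is bounded, so for large $n$ we can destroy them by deleting at most $n$ vertices. The remaining graph has $\chi_f\le q$ and $\rho_d\ge(q-1)/2$. Thus $\mathcal G$ is wild, and Theorem 2 applies. □

## 5 Conclusion

For hereditary $\chi_f$-bounded classes with a constant-factor approximation for MWIS, we have determined when two-sided max-TPC admits a constant factor. One tame side gives a randomized algorithm, and two wild sides give NP-hardness. On these classes, tameness is equivalent to the existence of contention resolution schemes of constant balance. We have not tried to optimize the constants.

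Two questions remain. First, $\chi_f$-boundedness is used only in the converse part of Theorem 4, and we know of no tame class that lacks it. If there is none, Theorem 1 holds without this assumption. Second, our reduction gives different nodes different conflict graphs. The algorithm also covers a common conflict graph on each side, but that special case may admit constant factors for further classes.
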